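# A SHORT PROOF OF THE DINH–GOBERNA–LÓPEZ THEOREM ON THE STABILITY OF THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh, Goberna and López characterized the lower semicontinuity of the feasible set mapping at a consistent system of arbitrarily many inequalities and one set constraint in a locally convex space. Their equivalences concern lower semicontinuous constraint functions and a closed convex constraint set. They require either that the functions be convex, or that the local minima of their supremum be global and the feasible set be interior to the constraint set. This note gives a short proof of the whole theorem. The six primal conditions form one cycle of implications, which rests on a single perturbation inequality. The two dual conditions of the convex case follow from a single separation argument. As in the original proof, Tuy regularity is understood to allow the constraint set to stay unperturbed.

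**Key words.** feasible set, lower semicontinuity, strong Slater condition, infinite optimization

**AMS subject classification.** 90C31, 90C34, 90C48

## 1. Introduction

Consider the problem

$$
\text{(P)}\qquad \inf\ f(x)\quad\text{s.t.}\quad f_t(x)\le 0\ \ (t\in T),\quad x\in C,
$$

posed in a real Hausdorff locally convex space $X$, with no restriction on the index set $T$. Its constraint system is written $\sigma=\{f_t,\,t\in T;\,C\}$, its feasible set $F=\mathcal F(\sigma)$, and its marginal function $g:=\sup_{t\in T}f_t$. The question is whether $F$ can shrink abruptly when the data are slightly changed.

We fix $X$ and $T$ and use the following classes of systems, numbered as in [3]:

$$
\begin{aligned}
\Theta_1&:=\{\sigma:\ f_t:X\to\mathbb R\cup\{+\infty\}\text{ for all }t,\ \ \emptyset\ne C\subset X\},\\
\Theta_2&:=\{\sigma\in\Theta_1:\ \text{every }f_t\text{ is lower semicontinuous (lsc), }C\text{ is closed}\},\\
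\Theta_3&:=\{\sigma\in\Theta_2:\ \text{every local minimizer of }g\text{ is global, }C\text{ is convex, }F\subset\operatorname{int}C\},\\
\Theta_5&:=\{\sigma\in\Theta_2:\ \text{every }f_t\text{ is convex, }C\text{ is convex}\}.
\end{aligned}
$$

The classes $\Theta_4$, $\Theta_6$ and $\Theta_7$ of [3] lie in $\Theta_3\cup\Theta_5$. A *parameter space* is any set $\Theta\subset\Theta_1$ such that

$$
\{f_t,\,t\in T;\,C\}\in\Theta,\ \ \alpha\in\mathbb R\quad\Longrightarrow\quad\{f_t+\alpha,\,t\in T;\,C\}\in\Theta. \tag{1.1}
$$

The main theorem of Dinh, Goberna and López [3, Theorem 5.1] relates the lower semicontinuity of $\mathcal F:\Theta\rightrightarrows X$ at a consistent system to seven other conditions. We prove it again as Theorem 4.1.

The ideas involved have a long history. The density of the strictly feasible points as a stability criterion goes back to Evans and Gould [6] and to Greenberg and Pierskalla [9]. Zang and Avriel [12] linked lower semicontinuity of level sets to the property that local minima are global. The linear semi-infinite form of the theorem is in [8] and [7, Chapter 6], and [1] treats linear systems in Banach spaces. Later work in Banach spaces includes [4], on optimal values and optimal sets, and [2] and [10], on Lipschitz stability. In [2] convex systems are linearized through conjugates, as they will be here, but the dual characterization of the strong Slater condition is quoted from [3]. The only proof of the complete statement known to us is the one in [3].

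In §2 we give the definitions and a lemma on linear inequalities. In §3 we recall the metric and prove the perturbation inequality. The theorem and its proof are in §4.

Our contribution is the proof, which differs from that of [3] in three ways.

- In [3], lower semicontinuity is deduced from the strong Slater condition by two perturbation arguments, one for $\Theta_3$ and one for $\Theta_5$. The density of the strong Slater points comes afterwards. We prove density first. This involves no perturbation, and one observation covers both classes.
- Inequality (3.1) below replaces Lemmas 3.1 and 3.2, Example 3.8(a), the closedness Theorem 4.1 and the subnet construction of Proposition 4.2 in [3], all of which the original proof uses.
- The dual conditions are obtained in [3] from formulas for the epigraphs of the conjugates of a supremum and of a sum. We need neither formula.

The only external results we use are the two textbook facts (A) and (B) of §2.

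## 2. Preliminaries

Let $\delta_C$ be the function equal to $0$ on $C$ and to $+\infty$ elsewhere. A *strong Slater point* of $\sigma$ is a point $x\in C$ with $g(x)<0$, where $\sup\emptyset=-\infty$. These points form the set $F_{SS}$, and the *strong Slater condition* is $F_{SS}\neq\emptyset$. The function

$$
h:=\max\{g,\ \delta_C-1\}:X\to[-1,+\infty]
$$

describes both sets:

$$
F=\{x: h(x)\le0\},\qquad F_{SS}=\{x: h(x)<0\}.
$$

If $\sigma\in\Theta_2$, then $h$ is a supremum of lsc functions, so $h$ is lsc and $F$ is closed. This function appears in the dual part of the proof in [3], which is credited there to R. I. Boţ.

For a net $\{A_\nu\}$ of subsets of $X$, we write $x\in\operatorname{Li}_\nu A_\nu$ if each neighborhood of $x$ meets $A_\nu$ eventually. We write $x\in\operatorname{Ls}_\nu A_\nu$ if each neighborhood of $x$ meets $A_\nu$ for a cofinal set of indices. Both sets are closed, and $\operatorname{Li}_\nu A_\nu\subset\operatorname{Ls}_\nu A_\nu$. The net converges to $A$ in the *Kuratowski–Painlevé sense* if both equal $A$.

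The distances $d$ between functions and $\mathbf d$ between systems are given in §3. The set of consistent systems in $\Theta$ is denoted by $\operatorname{dom}\mathcal F$. The mapping $\mathcal F$ is *lsc at* $\sigma$ if each open set that meets $\mathcal F(\sigma)$ also meets $\mathcal F(\sigma_1)$ for all $\sigma_1\in\Theta$ near $\sigma$.

The system $\sigma$ is *Tuy regular* if, for some $\epsilon>0$, a system $\{f_t-w_t,\,t\in T;\,C_1\}\in\Theta$ is consistent whenever $w\in\mathbb R^T$, the set $C_1$ is convex or equal to $C$, and

$$
\max\Big\{\sup_{t\in T}|w_t|,\ d(\delta_C,\delta_{C_1})\Big\}<\epsilon. \tag{2.1}
$$

The definition printed in [3] mentions only convex sets $C_1$, but the proof there takes $C_1=C$. The two readings agree when $C$ is convex, and so on all of $\Theta_3\cup\Theta_5$. For nonconvex $C$ the choice $C_1=C$ has to be allowed, as Example 4.2 shows.

We give the dual space $X^*$ the weak\* topology. The conjugate of $f$ is $f^*(v):=\sup_{x}\{v(x)-f(x)\}$, so $(v,\alpha)$ lies in the epigraph $\operatorname{epi}f^*$ exactly when $v-\alpha\le f$. For $E\subset X^*\times\mathbb R$, put

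$$
p_E(x):=\sup\{v(x)-\alpha:\ (v,\alpha)\in E\},\qquad x\in X.
$$

We use two standard consequences of the Hahn–Banach theorem.

**(A)** An lsc convex function $f:X\to\mathbb R\cup\{+\infty\}$ is the supremum of its continuous affine minorants; that is, $p_{\operatorname{epi}f^*}=f$ [5, Chapter I, Proposition 3.1].

**(B)** If a nonempty closed convex subset of $X^*\times\mathbb R$ misses the origin, then there is $(y,s)\in X\times\mathbb R$ such that $v(y)-s\alpha\le-1$ for all its elements $(v,\alpha)$ [11, Theorems 3.4(b) and 3.10].

The next lemma is the familiar strong Slater criterion for linear systems (compare [1], [7], [8]), with its proof by separation.

**Lemma 2.1.** *Let $\emptyset\ne E\subset X^*\times\mathbb R$, and suppose that $p_E(x_0)\le0$ for some $x_0\in X$. Then $p_E$ takes a negative value if and only if $0\notin\operatorname{cl}\operatorname{conv}E$.*

*Proof.* If $p_E(x)<0$, the closed half-space $\{(v,\alpha): v(x)-\alpha\le p_E(x)\}$ contains $E$ and misses $0$.

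Conversely, apply (B) to $\operatorname{cl}\operatorname{conv}E$ and put $r:=|s|+1$. Each $(v,\alpha)\in E$ satisfies $v(y)-s\alpha\le-1$ and $r(v(x_0)-\alpha)\le0$. Adding these inequalities and dividing by $s+r>0$ gives

$$
p_E\Big(\frac{y+rx_0}{s+r}\Big)\le-\frac1{s+r}<0.\qquad\square
$$

## 3. The parameter spaces

Fix a neighborhood $B$ of zero (a barrel in [3]) and let $B_k:=kB$ for $k=1,2,\dots$ Since $x/k\to0$, each $x\in X$ lies in some $\operatorname{int}B_k$. For $f,f':X\to\mathbb R\cup\{+\infty\}$, set

$$
d_k(f,f'):=\sup_{x\in B_k}|f(x)-f'(x)|,\qquad d(f,f'):=\sum_{k=1}^\infty2^{-k}\min\{1,d_k(f,f')\},
$$

with $(+\infty)-(+\infty)=0$. As in [3], the distance $\mathbf d(\sigma,\sigma_1)$ from $\sigma$ to $\sigma_1=\{f^1_t,\,t\in T;\,C_1\}$ is the supremum of the numbers $d(\delta_C,\delta_{C_1})$ and $d(f_t,f_t^1)$, $t\in T$.

**Lemma 3.1.** *Let $\sigma\in\Theta_1$ and $x\in X$.*

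*(a) If $x\in F_{SS}$, then $x\in\mathcal F(\sigma_1)$ for all $\sigma_1$ near $\sigma$.*

*(b) If $\sigma\in\Theta_2$ and $x\notin F$, then some neighborhood $U$ of $x$ misses $\mathcal F(\sigma_1)$ for all $\sigma_1$ near $\sigma$.*

*Proof.* Fix $k$ with $x\in\operatorname{int}B_k$. Let $0<\epsilon\le1$ and $\mathbf d(\sigma,\sigma_1)<2^{-k}\epsilon$. The $k$th term of the series defining $d$ shows that $d_k(\delta_C,\delta_{C_1})<\epsilon$ and $d_k(f_t,f_t^1)<\epsilon$ for all $t$. Write $h_1$ for the function $h$ of $\sigma_1$. Taking suprema, we get

$$
h-\epsilon\le h_1\le h+\epsilon\quad\text{on }B_k. \tag{3.1}
$$

For (a), take $\epsilon=-h(x)\in(0,1]$. Then $h_1(x)\le0$.

For (b), take $0<\epsilon<\min\{1,h(x)\}$. Then $h_1>0$ on $U:=\{h>\epsilon\}\cap\operatorname{int}B_k$. This set contains $x$, and it is open because $h$ is lsc. $\square$

## 4. Lower semicontinuity

**Theorem 4.1** (Dinh, Goberna and López [3, Theorem 5.1]). *Let $\Theta\subset\Theta_1$ satisfy (1.1). If $T=\emptyset$, then $\mathcal F$ is lsc at every point of $\Theta$. For $T\ne\emptyset$ and $\sigma=\{f_t,\,t\in T;\,C\}\in\operatorname{dom}\mathcal F$, consider these conditions:*

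*(i) $\mathcal F$ is lsc at $\sigma$;*

*(ii) $\sigma\in\operatorname{int}\operatorname{dom}\mathcal F$;*

*(iii) $\sigma$ is Tuy regular, as defined in §2;*

*(iv) $F_{SS}\neq\emptyset$;*

*(v) $F=\operatorname{cl}F_{SS}$;*

*(vi) $\mathcal F(\sigma_\nu)\to F$ in the Kuratowski–Painlevé sense for each net $\sigma_\nu\to\sigma$ in $\Theta$;*

*(vii) $0\notin\operatorname{cl}\operatorname{conv}E_1$, where $E_1:=\big(\bigcup_{t\in T}\operatorname{epi}f_t^*\big)+\operatorname{epi}\delta_C^*$;*

*(viii) $0\notin\operatorname{cl}\operatorname{conv}E_2$, where $E_2:=\big(\bigcup_{t\in T}\operatorname{epi}f_t^*\big)\cup\big[\operatorname{epi}\delta_C^*+(0,1)\big]$.*

*The implications (i)⇒(ii)⇒(iii)⇒(iv) always hold. Conditions (i)–(vi) are equivalent when $\sigma\in\Theta_3\cup\Theta_5$, and all eight are equivalent when $\sigma\in\Theta_5$.*

*Proof.* If $T=\emptyset$, then $F=C=F_{SS}$, and Lemma 3.1(a) gives lower semicontinuity. Let $T\ne\emptyset$. The first three implications are essentially as in [3].

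(i)⇒(ii). Apply the definition of lower semicontinuity to the open set $X$.

(ii)⇒(iii). Since $d(f_t,f_t-w_t)\le|w_t|$, a system satisfying (2.1) is at distance less than $\epsilon$ from $\sigma$. It is therefore consistent if $\epsilon$ is small enough.

(iii)⇒(iv). The system $\{f_t+\epsilon/2,\,t\in T;\,C\}$ lies in $\Theta$ by (1.1) and satisfies (2.1). So it has a solution, and that solution belongs to $F_{SS}$.

Now let $\sigma\in\Theta_3\cup\Theta_5$. Three more implications close the cycle.

(iv)⇒(v). As $F$ is closed, $\operatorname{cl}F_{SS}\subset F$. Suppose that $x\in F\setminus\operatorname{cl}F_{SS}$. Then $g(y)\ge0=g(x)$ for all $y\in C$ near $x$, so $x$ is a local minimizer of $g$ on $C$. It is then a global minimizer on $C$. For $\sigma\in\Theta_5$ this follows from the convexity of $g$ and $C$. For $\sigma\in\Theta_3$ it holds because $x\in\operatorname{int}C$, which makes $x$ a local minimizer of $g$ on $X$. Hence $g\ge0$ on $C$, contrary to (iv).

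(v)⇒(vi). Parts (a) and (b) of Lemma 3.1 give the first and last inclusions in

$$
F_{SS}\subset\operatorname{Li}_\nu\mathcal F(\sigma_\nu)\subset\operatorname{Ls}_\nu\mathcal F(\sigma_\nu)\subset F.
$$

The two middle sets are closed, so by (v) both equal $F$.

(vi)⇒(i). If (i) fails, there are an open set $W$ meeting $F$ and a sequence $\sigma_n\to\sigma$ in $\Theta$ with $W\cap\mathcal F(\sigma_n)=\emptyset$ for all $n$. No point of $W\cap F$ lies in $\operatorname{Li}_n\mathcal F(\sigma_n)$, so (vi) fails.

Finally, let $\sigma\in\Theta_5$.

(vii)⇔(iv)⇔(viii). By its definition, the map $E\mapsto p_E$ turns unions of nonempty sets into suprema and their sums into sums. Applying (A) to each $f_t$ and to $\delta_C$, we find

$$
p_{E_1}=g+\delta_C,\qquad p_{E_2}=\max\{g,\delta_C-1\}.
$$

Both functions are nonpositive on the nonempty set $F$, and both are negative exactly on $F_{SS}$. Lemma 2.1 gives the two equivalences. $\square$

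The following example justifies our reading of Tuy regularity.

**Example 4.2.** Take $X=\mathbb R$, $B=[-1,1]$, $\Theta=\Theta_1$, a single constraint function equal to $0$, and $C=\{-1,1\}$. This system is consistent and has no strong Slater point. Every convex set $C_1$ differs from $C$ at some point of $B$, so $d(\delta_C,\delta_{C_1})=1$. If only convex sets $C_1$ were allowed, (iii) would hold vacuously with $\epsilon=1$, and (iii)⇒(iv) would be false.

**Remark 4.3.** The proof never uses the convexity of $C$ in the definition of $\Theta_3$. It also shows what survives for an arbitrary $\sigma\in\operatorname{dom}\mathcal F$ with $T\ne\emptyset$. Lemma 3.1(a) gives (iv)⇒(ii), so (ii), (iii) and (iv) are always equivalent. Moreover, (i) holds if and only if $F\subset\operatorname{cl}F_{SS}$. Sufficiency is again Lemma 3.1(a). For necessity, the systems $\{f_t+1/n,\,t\in T;\,C\}$ converge to $\sigma$ in $\Theta$ and all their solutions lie in $F_{SS}$, so under (i) each open set meeting $F$ meets $F_{SS}$.
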